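# AN ELEMENTARY PROOF OF VAN DER VAART'S THEOREM ON THE EFFICIENT SCORE EQUATION

Claude

*Autonomous unpublished manuscript*

Van der Vaart (1996) showed that a consistent approximate solution of the efficient score equation is asymptotically normal and efficient. His assumptions are differentiability in quadratic mean, nonsingular efficient information, and continuity, second moment, Donsker and no-bias conditions on the score functions. We give a short proof under the same assumptions. It consists of an exact linear equation for the estimation error and a passage to the limit on each side. It uses no sample path theory of Gaussian processes, no compactness in $L_2$ and no truncation sequence.

*Key words and phrases.* Efficient score equation, semiparametric model, mixture model, Donsker class, differentiability in quadratic mean.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $p_{\theta,\eta}$ relative to a measure $\mu$. The parameter of interest $\theta$ lies in an open subset of $\mathbb R^k$, and the nuisance parameter $\eta$ lies in a metric space. The motivating case is the mixture

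$$p_{\theta,\eta}(x)=\int p_\theta(x|z)\,d\eta(z),$$

with $(\theta,\eta)$ estimated by maximum likelihood.

Conditions for the consistency of this estimator go back to Kiefer and Wolfowitz (1956). Van der Vaart (1996), Theorem 2.1, leads from consistency to asymptotic normality and efficiency in a general semiparametric model. He applies it to a frailty model, an errors-in-variables model and scale mixtures. Our subject is the general theorem; we do not revisit the verification of its conditions in these examples.

The simplest earlier proof known to us is the original one, which is also given, for a variant of the theorem, in Van der Vaart (1998), Theorem 25.54. It has a stochastic part and an analytic part. The stochastic part uses the total boundedness of Donsker classes to show that the score functions converge in $L_2$ (the variant assumes this). It then uses the theorem that a tight Gaussian process has uniformly continuous paths for its $L_2$-semimetric. The analytic part splits a remainder into three terms and splits one of them again, truncating the score at a level tuned to the unknown rate of consistency. The profile likelihood method of Murphy and Van der Vaart (2000) offers another route, but requires twice differentiable submodels.

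We keep the division into two parts and dispense with these devices. The analytic part becomes the convergence of a single integral, in which one factor converges strongly, so that the other need only converge weakly. For the stochastic part we note that at each *fixed* sample size the empirical process is continuous in probability at the true parameter. The triangle inequality carries this continuity over to the paths of the limit process, whatever its law. Thus neither part needs the score functions to converge in $L_2$. The only facts on convergence in distribution that we quote are the portmanteau theorem, Slutsky's lemma and the central limit theorem in $\mathbb R^k$.

The ingredients are classical. Factorizing a difference of densities through their square roots is the usual way to differentiate the mean of a statistic, as in Ibragimov and Has'minskii (1981), Section I.7, and the original proof uses it too. We write the derivative in the form due to Carathéodory; see Kuhn (1991). Lemma 2.2 is a case of Vitali's convergence theorem. Lemma 3.1 adapts the proof that a uniform limit of continuous functions is continuous. It takes the place of Lemma 19.24 of Van der Vaart (1998), which likewise passes from continuity of the limit process to a random index; see also Van der Vaart and Wellner (2007). Our contribution is the observation that these tools suffice.

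Section 2 contains the theorem and its proof, and Section 3 the lemma on Donsker classes. Section 4 shows that the nonsingularity condition cannot be omitted.

## 2. The general theorem

Write $t=(\theta,\eta)$, let $t_0=(\theta_0,\eta_0)$ be the true value, and let $\hat t_n=(\hat\theta_n,\hat\eta_n)$ be any estimators, for instance those of maximum likelihood. Let $P_\theta$ be the law with density $p_{\theta,\eta_0}$, and let $s_\theta$ be the square root of this density. Put $P=P_{\theta_0}$ and $s=s_{\theta_0}$. We write $Qg$ for $\int g\,dQ$, $\mathbb P_n$ for the empirical measure, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Where measurability is in doubt, convergence in probability refers to outer probability.

For every $t$ we are given a measurable function $f_t$ with values in $\mathbb R^k$, and we put $f=f_{t_0}$. In the main case $f$ is the *efficient score function*. This is the residual of the score $\dot l$ for $\theta$ after orthogonal projection in $L_2(P)$ on the closed linear span of the nuisance scores. The *efficient information matrix* is then $\tilde I=Pff'$.

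The regularity conditions are that $P\|\dot l\|^2<\infty$ and, as $t\to t_0$,

$$\int\Big[s_\theta-s-\tfrac12(\theta-\theta_0)'\dot l\,s\Big]^2d\mu=o(\|\theta-\theta_0\|^2),\tag{2.1}$$

$$f_t\to f\quad\text{in $P$-probability},\tag{2.2}$$

$$P_\theta\|f_t\|^2+P\|f_t\|^2=O(1).\tag{2.3}$$

In particular $f$ is square integrable, so that we can define

$$A=Pf\dot l',\qquad V=\operatorname{Cov}f(X_1).$$

The estimators must satisfy the score equation and the no-bias condition,

$$\mathbb P_nf_{\hat t_n}=o_P(n^{-1/2}),\tag{2.4}$$

$$P_{\hat\theta_n}f_{\hat t_n}=o_P(n^{-1/2}).\tag{2.5}$$

These five conditions are (2.5)–(2.9) of Van der Vaart (1996), where $f_t$ is written $\tilde l_{\theta,\eta}$, except that (2.2) is there required almost surely. The definition of a Donsker class is recalled in Section 3.

**Theorem 2.1.** *Assume* (2.1)–(2.5), *that $\hat t_n\to_P t_0$, and that $\{f_t:t\in T\}$ is $P$-Donsker for a neighbourhood $T$ of $t_0$. Then*

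$$\big(A+o_P(1)\big)\sqrt n(\hat\theta_n-\theta_0)=\mathbb G_nf+o_P(1).\tag{2.6}$$

*If $A$ is nonsingular, then $\sqrt n(\hat\theta_n-\theta_0)=A^{-1}\mathbb G_nf+o_P(1)$, which is asymptotically normal with mean zero and covariance $A^{-1}V(A^{-1})'$. In particular, if $f$ is the efficient score function and $\tilde I$ is nonsingular, then this holds with $A=V=\tilde I$, and the asymptotic covariance is $\tilde I^{-1}$.*

**Proof.** Shrink $T$ so that the left side of (2.3) is bounded on $T$. By resetting $\hat t_n$ to $t_0$ on an event of vanishing probability, we may assume that $\hat t_n\in T$.

Let $h=\theta-\theta_0$, let $r_\theta$ be the function in square brackets in (2.1), and set $D_\theta=\frac12\dot l s+r_\theta h/\|h\|^2$, omitting the last term if $h=0$. Then $s_\theta-s=D_\theta'h$, and (2.1) says that $D_\theta\to\frac12\dot l s$ in $L_2(\mu)$. Factorizing $s_\theta^2-s^2$ gives the identity

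$$(P_\theta-P)f_t=A_t(\theta-\theta_0),\qquad A_t=\int f_t\,(s_\theta+s)\,D_\theta'\,d\mu.\tag{2.7}$$

At $t=\hat t_n$, conditions (2.4) and (2.5) allow us to replace $P_\theta$ by $\mathbb P_n$, whence

$$A_{\hat t_n}\sqrt n(\hat\theta_n-\theta_0)=\mathbb G_nf_{\hat t_n}+o_P(1).\tag{2.8}$$

Consider the left side of (2.8). By (2.3) the functions $f_t(s_\theta+s)$ are bounded in $L_2(\mu)$. The Cauchy–Schwarz inequality therefore lets us replace $D_\theta$ by its limit: as $t\to t_0$,

$$A_t=Pu_t\dot l'+o(1),\qquad u_t=\tfrac12(1+s_\theta/s)f_t.$$

Here $u_t$ is defined on the set $\{s>0\}$, which has $P$-probability one. The same bound shows that $u_t$ is bounded in $L_2(P)$. Moreover $u_t\to f$ in $P$-probability, by (2.2) and because $P(s_\theta/s-1)^2\le\int(s_\theta-s)^2d\mu\to0$. Lemma 2.2 below, applied to each entry, gives $A_t\to A$. By consistency, $A_{\hat t_n}\to_P A$.

Consider the right side of (2.8). Lemma 2.2 with $g=1$ gives $Pf_t\to Pf$. Together with (2.2), this shows that for every fixed $n$ the finite sum $\mathbb G_nf_t$ tends in probability to $\mathbb G_nf$ as $t\to t_0$. Lemma 3.1, applied to each coordinate, gives $\mathbb G_nf_{\hat t_n}-\mathbb G_nf\to_P0$. This proves (2.6).

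The second assertion follows from the central limit theorem and Slutsky's lemma. Finally, an efficient score function $f$ has mean zero and is orthogonal to $\dot l-f$, so that $A=Pff'=V$. □

**Lemma 2.2.** *If real functions $u_t$ are bounded in $L_2(P)$ and tend in $P$-probability to $u\in L_2(P)$ as $t\to t_0$, then $Pu_tg\to Pug$ for every $g\in L_2(P)$.*

**Proof.** For $\varepsilon>0$ the Cauchy–Schwarz inequality gives

$$P|(u_t-u)g|\le\varepsilon P|g|+\big(P(u_t-u)^2\big)^{1/2}\big(Pg^21\{|u_t-u|>\varepsilon\}\big)^{1/2}.$$

The last factor tends to zero, since a fixed integrable function is integrated over sets of vanishing probability. Now let $\varepsilon\downarrow0$. □

The same proof covers the variant in Van der Vaart (1998), Theorem 25.54. There $f_{\hat t_n}$ is replaced by a random function $\hat f_n$ that lies in a Donsker class $\mathscr F$ with probability tending to one. Conditions (2.2) and (2.3) are replaced by $P\|\hat f_n-f\|^2\to_P0$ and $P_{\hat\theta_n}\|\hat f_n\|^2=O_P(1)$.

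To see this, index by pairs $t=(\theta,g)$ with $g\in\mathscr F\cup\{f\}$, use the $L_2(P)$-distance for $g$, and put $f_t=g$. Conditions (2.2) and (2.3) hold on the set where $(P_\theta+P)\|g\|^2\le M$. For large $M$ and $n$ this set contains $\hat t_n=(\hat\theta_n,\hat f_n)$ with probability arbitrarily close to one, so both sides of (2.8) behave as before. The variant also allows an extra term $e_n\|\hat h_n\|$ in (2.5), where $\hat h_n=\hat\theta_n-\theta_0$ and $e_n\to_P0$. For $\hat h_n\ne0$ this equals $(e_n\hat h_n'/\|\hat h_n\|)\hat h_n$, and it is absorbed in the matrix $o_P(1)$ in (2.6).

## 3. Donsker classes

Let $l^\infty(T)$ be the space of bounded real functions on a set $T$, with the supremum norm $\|\cdot\|_T$. A class $\{f_t:t\in T\}$ of real functions is *$P$-Donsker* if the processes $Z_n(t)=\mathbb G_nf_t$ converge in distribution in $l^\infty(T)$ to a tight Borel measurable limit $Z$. For vector-valued functions this is required of each coordinate.

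By the portmanteau theorem [Van der Vaart (1998), Chapter 18], convergence in distribution implies that, for open $G$ and closed $F$,

$$\liminf_n\Pr\nolimits_*(Z_n\in G)\ge\Pr(Z\in G),\qquad\limsup_n\Pr\nolimits^*(Z_n\in F)\le\Pr(Z\in F).\tag{3.1}$$

The stars denote inner and outer probability. The *support* of $Z$ is the set of all $z$ such that every open ball around $z$ contains $Z$ with positive probability. A tight $Z$ lies in its support almost surely, because every compact set outside the support is covered by finitely many balls of probability zero.

**Lemma 3.1.** *Let $(T,d)$ be a semimetric space, and let the stochastic processes $Z_n$ converge in distribution in $l^\infty(T)$ to a tight limit $Z$. Suppose that, for every fixed $n$, $Z_n(t)\to Z_n(t_0)$ in probability as $t\to t_0$. Then $Z_n(\hat t_n)-Z_n(t_0)\to_P0$ whenever $\hat t_n\to_Pt_0$.*

**Proof.** Fix $z$ in the support of $Z$ and $\varepsilon>0$. By (3.1) there is an $n$ for which the event $\{\|Z_n-z\|_T<\varepsilon\}$ has positive inner probability. For all $t$ close to $t_0$ it must intersect the event $\{|Z_n(t)-Z_n(t_0)|<\varepsilon\}$, whose probability tends to one as $t\to t_0$. At a common point the triangle inequality gives $|z(t)-z(t_0)|<3\varepsilon$. Thus almost every path of $Z$ is continuous at $t_0$.

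The map $w_\delta(z)=\sup_{d(t,t_0)<\delta}|z(t)-z(t_0)|$ is continuous on $l^\infty(T)$. By consistency and (3.1),

$$\limsup_n\Pr\nolimits^*\big(|Z_n(\hat t_n)-Z_n(t_0)|\ge\varepsilon\big)\le\limsup_n\Pr\nolimits^*\big(w_\delta(Z_n)\ge\varepsilon\big)\le\Pr\big(w_\delta(Z)\ge\varepsilon\big).$$

By the first paragraph the right side tends to zero as $\delta\downarrow0$. □

## 4. A singular model

The statement of Theorem 2.1 in Van der Vaart (1996) displays no condition on $A$. The text preceding it assumes that $f$ is the efficient score function and that $\tilde I$ is nonsingular, and our last assertion covers this case. If the claim of asymptotic normality is read for general $f$, then a condition on $A$ is needed, and the original proof also inverts this matrix.

In fact, when $V$ is nonsingular, nonsingularity of $A$ is necessary as well as sufficient. Suppose that $a'A=0$ and that $\sqrt n(\hat\theta_n-\theta_0)$ is bounded in probability. Then (2.6) gives $a'\mathbb G_nf\to_P0$. Hence $a'Va=0$, and so $a=0$.

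The other conditions do not exclude a singular $A$. Take $P_\theta=N(\theta^3,1)$ with no nuisance parameter, $\theta_0=0$ and $f_\theta(x)=x-\theta^3$. Since

$$\int(s_\theta-s)^2d\mu=2\big(1-e^{-\theta^6/8}\big),$$

condition (2.1) holds with $\dot l=0$. Thus $A=0$, while $V=Pf^2=1$. Conditions (2.2) and (2.3) are immediate, and the class is Donsker because $\mathbb G_nf_\theta$ does not depend on $\theta$. The maximum likelihood estimator $\hat\theta_n=\bar X_n^{1/3}$ is consistent and satisfies (2.4) and (2.5) with zero right sides. However, $n^{1/6}\hat\theta_n$ is distributed as the cube root of a standard normal variable, so that $\sqrt n\,\hat\theta_n$ has no limit distribution.
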